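\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The cost of an interim analysis in causal e-prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note studies e-prediction of an intervention under observed confounding,
  with all variables taking finitely many values.
  When the treatment is used only in the first $n$ of $N$ rounds,
  the e-predictor of Vovk and Wang has regret $O(1/n)$.
  Suppose that we also require validity when treatments depend on past outcomes,
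  and keep a locally uniform regret $O(1/N)$ on IID data.
  Then, for $\log N\ll n\ll N$, the regret is at least
  $(1-o(1))\sqrt{2V\log(N/n)/n}$, where $V$ is an explicit variance.
  For $V>0$ this bound is attained, constant included,
  given a lower bound on the probability of seeing a treated unit in each stratum.
  For fixed $n$ and $N\to\infty$, such an e-predictor does no better than ignoring the data.
\end{abstract}

\section{Introduction}

Vovk and Wang \cite{VW} use conformal e-prediction to predict the outcome $Y$
of an intervention $X:=x$ when a confounder $Z$ is observed.
Their e-predictor is valid in finite samples
as long as treatments are chosen without looking at past outcomes.
They leave open the \emph{strong interpretation},
under which treatments may depend on the whole past.
A trial in which an arm may be dropped at an interim analysis is the simplest example.

We ask how much accuracy any e-predictor must give up
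to be valid under the strong interpretation.
Accuracy is measured by the regret, in expected log e-value, relative to the oracle.
It is evaluated on data to which the guarantee of \cite{VW} already applies:
$n$ IID rounds, followed by $N-n$ rounds in which $x$ is not used.
On such data the e-predictor of \cite{VW} has regret $O(1/n)$ for all $n\le N$
(Sect.~\ref{sec:setting}).

In Sect.~\ref{sec:lower} we show that this guarantee has no counterpart
under the strong interpretation, and that one interim analysis is enough to rule it out.
If the regret on IID data is to stay $O(1/N)$, locally uniformly,
then $1/n$ must be replaced by $\sqrt{2V\log(N/n)/n}$ in the range $\log N\ll n\ll N$.
For $n=O(\log N)$ the regret does not even tend to zero, unless the oracle is trivial.
Thus the later rounds, in which nobody is treated,
reduce what can be predicted from the earlier ones.
In Sect.~\ref{sec:upper} we construct an e-predictor
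that matches the lower bound whenever $n\to\infty$ and $n=o(N)$.
It needs a lower bound on overlap for its IID rate, but not for its validity.

The closest earlier work is the sequel \cite{VW2}.
It gives confidence intervals for causal effects under the strong interpretation
and derives prediction sets from them.
It also deduces from \cite{DH} that an iterated logarithm in the width of the intervals is unavoidable.
Iterated logarithms are likewise the price of optional stopping
in estimation \cite{KG} and in testing \cite{Cor}.
The price found here is a change in the power of $n$, and it grows with $N$.
The bias of sample means under adaptive sampling is studied in \cite{SRR},
and the coverage of prediction sets at random sample sizes in \cite{SK}.
Our lower bounds apply to all e-predictors, including any based on conformal test martingales,
the approach suggested in \cite[Sect.~4]{VW}.

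We write $\ip{u}{v}:=\sum_y u_yv_y$ and $[N]:=\{1,\dots,N\}$,
and $D$ is the Kullback--Leibler divergence.
Operations on vectors are componentwise, logarithms are natural, and $0\log0:=0$.

\section{Strong validity and regret}
\label{sec:setting}

Let $\mathbf X,\mathbf Y,\mathbf Z$ be finite sets,
$d:=|\mathbf Y|\ge2$, and $k:=|\mathbf Z|$.
Fix distinct $x,x_0\in\mathbf X$.
A unit is \emph{treated} if it receives $x$, and its \emph{stratum} is its value of $Z$.
Let $\mathcal P$ be the set of positive probability measures
on $\mathbf X\times\mathbf Y\times\mathbf Z$.
For $P\in\mathcal P$ put
\[
  \pi_z:=P(Z=z),\quad
  w_z:=P(X=x,Z=z),\quad
  q_z(y):=P(Y=y\mid X=x,Z=z).
\]
The distribution of $Y$ after the intervention is $p:=\sum_z\pi_zq_z$.
A \emph{variant} of $P$ is any $P'\in\mathcal P$ obtained by replacing the $q_z$
by some $q'_z$ and keeping all other mechanisms.
For a variant, $p'=\sum_z\pi_zq'_z$ and $D(P\|P')=\sum_zw_zD(q_z\|q'_z)$.

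In round $i\in[N]$, first $Z_i$ is drawn from $\pi$.
Then a \emph{strategy}, possibly randomized, chooses $X_i$
from $Z_i$ and all previous observations.
Finally, $Y_i$ is drawn from $P(Y=\cdot\mid X_i,Z_i)$.
An \emph{e-predictor} $G$ maps the $N$ observations to a vector in $[0,\infty)^{\mathbf Y}$.
It is \emph{strongly valid} if
\begin{equation}\label{eq:valid}
  \E\ip{p}{G}\le1
  \quad\text{for all $P\in\mathcal P$ and all strategies.}
\end{equation}
This says that $G_Y$ is an e-variable when $Y\sim p$ is independent of the data.
The e-prediction regions are $\{y:G_y<\alpha\}$.

Fix a probability measure $Q$ on $\mathbf Y$, the alternative.
By Jensen's inequality,
\begin{equation}\label{eq:jensen}
  \ip{Q}{\log v}\le D(Q\|p)+\log\ip{p}{v},
  \qquad v\in[0,\infty)^{\mathbf Y}.
\end{equation}
So the e-power $\E\ip{Q}{\log G}$ of a valid e-predictor is at most $D(Q\|p)$,
which is the e-power of the oracle $f:=Q/p$ of \cite[Sect.~2]{VW}.

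For $n\in[N]$, let $\sigma_n$ be the strategy that draws $X_i$ from $P(X=\cdot\mid Z_i)$
for $i\le n$ and sets $X_i:=x_0$ for $i>n$.
It never looks at outcomes, and $\sigma_N$ produces IID data.
The \emph{regret} is
\[
  R_n(G,P):=D(Q\|p)-\E_{P,\sigma_n}\ip{Q}{\log G}.
\]
The constant e-predictor $G=1$ has regret $D(Q\|p)$.
Randomized e-predictors need not be considered,
since averaging preserves validity and does not increase regret.

The e-predictor of \cite{VW} is $Q/F$, where
\begin{equation}\label{eq:F}
  F_y:=\sum_z\frac{\#z+1}{N+1}\cdot\frac{\#xyz+1}{\#xz+1}
\end{equation}
and $\#$ counts the observations with the given values.
We will use the standard bound
\begin{equation}\label{eq:binomial}
  \E\frac{m+1}{B+1}\le\frac1\theta
  \quad\text{for }B\sim\mathrm{Bin}(m,\theta).
\end{equation}
Under $\sigma_n$, conditioning on all $(X_i,Z_i)$ gives
$\E F_y\le p_y+k/N+\sum_z\E(\#xz+1)^{-1}$.
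Hence \eqref{eq:binomial} and $\log v\le v-1$ yield
\begin{equation}\label{eq:benchmark}
  R_n(Q/F,P)\le\frac2n\sum_z\frac1{w_z}\sum_y\frac{Q_y}{p_y}
  \quad\text{for all }n\le N.
\end{equation}

\begin{remark}
  The e-predictor $Q/F$ can violate \eqref{eq:valid} already for $N=2$.
  Let $k=1$, let $Q$ be concentrated on $y$, and let $p_y=7/8$.
  Treat the first unit, and treat the second if and only if $Y_1=y$.
  Then
  $\E(p_y/F_y)=\frac78\bigl(\frac18\cdot2+\frac{49}{64}\cdot1+\frac7{64}\cdot\frac32\bigr)
  =\frac{1057}{1024}$.
\end{remark}

\section{Lower bounds}
\label{sec:lower}

Let $\omega$ denote the first $n$ observations, and set
\[
  g:=\E_{P,\sigma_n}(G\mid\omega),\qquad
  A:=\ip{p}{g},\qquad
  \phi(v):=v-1-\log v.
\]
Nobody is treated after round $n$ under $\sigma_n$,
so \emph{$g$ is the same function of $\omega$ for all variants of $P$}.
Validity under $\sigma_n$ only requires $\E A\le1$.
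The following lemma shows that strong validity, together with a small regret on IID data,
makes it unlikely that $A$ is noticeably larger than 1.

\begin{lemma}\label{lem:look}
  Let $G$ be strongly valid, $P\in\mathcal P$, and $n\in[N]$.
  There is a function $C\ge A$ of $\omega\sim P^n$ such that
  $\E C\le1$ and $\E\phi(C)\le R_N(G,P)$.
  In particular,
  \begin{equation}\label{eq:look}
    \E(\log^+A)^2\le2R_N(G,P).
  \end{equation}
\end{lemma}

\begin{proof}
  Put $B:=\E_{P,\sigma_N}(\ip{p}{G}\mid\omega)$ and $C:=\max(A,B)$.
  The strategies $\sigma_n$ and $\sigma_N$ agree for $n$ rounds.
  Consider the strategy that then follows $\sigma_n$ if $A>B$ and $\sigma_N$ otherwise.
  For it, \eqref{eq:valid} reads $\E C\le1$.
  By \eqref{eq:jensen} and the conditional Jensen inequality,
  $\E\log C\ge\E\log B\ge-R_N(G,P)$.
  These two bounds give $\E\phi(C)\le R_N(G,P)$.
  Finally, $\phi(C)\ge(\log^+C)^2/2\ge(\log^+A)^2/2$.
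\end{proof}

Our lower bounds use \eqref{eq:valid} only for such strategies with one interim analysis.
In asymptotic statements $N\to\infty$,
and $G^N$ is a strongly valid e-predictor for $N$ rounds.

\begin{corollary}\label{cor:fixed}
  Suppose that $R_N(G^N,P)\to0$ for every $P\in\mathcal P$.
  Then, for every fixed $n$, $P$, $\omega$, and $y$,
  \[
    \limsup_{N\to\infty}\E_{P,\sigma_n}(G^N_y\mid\omega)\le1.
  \]
  In particular, $\liminf_NR_n(G^N,P)\ge D(Q\|p)$.
\end{corollary}

\begin{proof}
  Apply \eqref{eq:look} to a variant $P'$.
  Since $\omega$ has a fixed positive probability under $P'$,
  we get $\limsup_Np'_yg_y(\omega)\le1$,
  and $p'_y$ can be arbitrarily close to 1.
  The last claim follows from Jensen's inequality.
\end{proof}

So the right-hand side of \eqref{eq:benchmark} cannot be replaced
by any function of $n$ and $P$ that tends to zero as $n\to\infty$, however slowly.

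From now on $n=n_N\le N$ may depend on $N$.
The quantitative bounds involve
\begin{equation}\label{eq:V}
  V:=\sum_z\frac{\pi_z^2}{w_z}\Var_{y\sim q_z}(f_y),
\end{equation}
which is positive if and only if $p\ne Q$.
The first of them says that an e-predictor that beats the rate $n^{-1/2}$ under $\sigma_n$
cannot beat the rate $1/n$ on IID data, however large $N$ is.

\begin{theorem}\label{thm:threshold}
  Let $\mathcal U$ be a neighbourhood of $P$ in $\mathcal P$, and let $n\to\infty$.
  If $\sup_{P'\in\mathcal U}R_n(G^N,P')=o(n^{-1/2})$, then
  \[
    \liminf_{N\to\infty}\;n\sup_{P'\in\mathcal U}R_N(G^N,P')\ge\frac V2.
  \]
\end{theorem}

The constant $1/2$ cannot be increased (see Appendix~\ref{app:connections}).
The main theorem gives the cost of an IID regret of smaller order than $1/n$.
For $u\in[0,\infty]$ define
\begin{equation}\label{eq:rho}
  \rho(u):=\max\biggl\{
    \ip{Q}{\log(p'/p)}:\
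    p'=\sum_z\pi_zq'_z,\ \sum_zw_zD(q_z\|q'_z)\le u
  \biggr\},
\end{equation}
where the $q'_z$ range over all probability measures on $\mathbf Y$.
This function is nondecreasing and concave.
For $p\ne Q$ it satisfies (Lemma~\ref{lem:rho} below)
\[
  \rho(u)\sim\sqrt{2Vu}\quad(u\to0),
  \qquad
  \rho(u)\to D(Q\|p)\quad(u\to\infty).
\]

\begin{theorem}\label{thm:lower}
  Fix $P\in\mathcal P$ with $p\ne Q$.
  Let $n\to\infty$, and let $M=M_N$ satisfy $M/n\to\infty$.
  If $R_N(G^N,\cdot)=O(1/M)$ uniformly on each compact set of variants of $P$, then
  \[
    R_n(G^N,P)\ge(1-o(1))\,\rho\Bigl(\frac{\log(M/n)}{n}\Bigr).
  \]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:proofs},
where \eqref{eq:finite} is a finite-sample form of Theorem~\ref{thm:lower}.

\section{A matching e-predictor}
\label{sec:upper}

\begin{theorem}\label{thm:upper}
  For all integers $M\ge2$ and $N\ge4M$
  there is a strongly valid e-predictor $G^{N,M}$ with the following properties.
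  \begin{enumerate}
  \item[(a)]
    For every $P\in\mathcal P$ and $n\le N$ with $n\min_zw_z\ge8M$,
    \[
      R_n(G^{N,M},P)\le\frac cM\sum_y\frac{Q_y}{p_y},
    \]
    where $c$ depends only on $k$ and $d$.
  \item[(b)]
    For every $P\in\mathcal P$ with $p\ne Q$, if $n\to\infty$ and $M/n\to\infty$, then
    \[
      R_n(G^{N,M},P)\le(1+o(1))\,\rho\Bigl(\frac{\log(M/n)}{n}\Bigr).
    \]
  \end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
  Let $\gamma\in(0,1)$ and $\mathcal P_\gamma:=\{P\in\mathcal P:\min_zw_z\ge\gamma\}$.
  Consider sequences of strongly valid e-predictors whose IID regret is $O(1/N)$
  uniformly on compact subsets of $\mathcal P_\gamma$.
  Let $P\in\mathcal P_\gamma$, $p\ne Q$, $n\to\infty$, and $n=o(N)$.
  Every such sequence has
  \[
    R_n(G^N,P)\ge(1-o(1))\,\rho\Bigl(\frac{\log(N/n)}{n}\Bigr),
  \]
  and one such sequence, which depends on neither $P$ nor $n$,
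  attains this bound up to a factor $1+o(1)$.
  The optimal regret is therefore asymptotic to
  \[
    \begin{cases}
      D(Q\|p)&\text{if }n/\log N\to0,\\
      \rho(1/\nu)&\text{if }n/\log N\to\nu\in(0,\infty),\\
      \sqrt{2V\log(N/n)/n}&\text{if }n/\log N\to\infty.
    \end{cases}
  \]
\end{corollary}

\begin{proof}
  Use Theorem~\ref{thm:lower} with $M=N$
  and Theorem~\ref{thm:upper} with $M=\lfloor\gamma N/8\rfloor$.
  Since $\rho$ is nonnegative, nondecreasing, and concave,
  $u'/u\to1$ implies $\rho(u')/\rho(u)\to1$.
\end{proof}

We now define $G^{N,M}$.
When few units are treated, it bets against a confidence set for $p$.
If that set misses $p$, a strategy can profit by stopping the treatment.
To remove this incentive, the e-predictor pays the same profit when the treatment continues:
it estimates the profit from later data
and subtracts an identically distributed term to keep the mean unchanged.
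The resulting loss of e-power is governed by the second moment of the profit,
as in \eqref{eq:look}.

\paragraph{Batches.}
Let $U_{z,i}$ be the outcome of the $i$th treated unit in stratum $z$.
As usual for bandits \cite[Sect.~4.6]{LS},
we may generate all $U_{z,i}\sim q_z$, $i\ge1$, in advance,
independently of each other, of the $Z_i$, and of the remaining randomness.
For $b\in[4]$, \emph{batch $b$} consists of
\[
  Z_{N-4M+i}\quad\text{and}\quad U_{z,i}\ \ (z\in\mathbf Z),
  \qquad (b-1)M<i\le bM.
\]
The four batches are IID under every strategy,
although some of their entries may remain unobserved.

\paragraph{Bets from batches 1 and 2.}
For $\mathbf j\in\{0,\dots,\lceil\log^2M\rceil\}^{\mathbf Z}$ put
\[
  m_z:=\lceil Me^{-\sqrt{j_z}}\rceil,\quad
  m:=\min_zm_z,\quad
  \ell:=\max_z\sqrt{j_z},\quad
  L:=\ell+\sqrt\ell+2.
\]
Given a batch, let $\hat\pi$ be the empirical distribution of its $Z$-values,
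and $\hat q_z$ that of its first $m_z$ outcomes in stratum $z$.
The set
\[
  \mathcal C:=\biggl\{\sum_z\hat\pi_zq'_z:\ \sum_zm_zD(\hat q_z\|q'_z)\le L\biggr\}
\]
is convex and compact.
It contains $\hat p:=\sum_z\hat\pi_z\hat q_z$ and some positive vector.
Let $p^*$ minimize $D(Q\|\cdot)$ over $\mathcal C$;
this is the reverse information projection, used as in \cite{GHK}.
Set $Q_y/p^*_y:=0$ when $Q_y=0$.
Differentiating along the segment from $p^*$ to $v$ gives
\begin{equation}\label{eq:ripr}
  \ip{v}{Q/p^*}\le1\quad\text{for all }v\in\mathcal C.
\end{equation}
For batch $b\in\{1,2\}$ define
\[
  E_b^{\mathbf j}:=\frac{\min(Q/p^*,L)}{1+m^{-1/2}},
  \qquad
  h_b(v):=\max_{\mathbf j}\bigl(\ip{v}{E_b^{\mathbf j}}-1\bigr)^+.
\]

\paragraph{The correction from batch 3.}
Let $r$ be the estimate $\hat p$ computed from the whole of batch 3 (with all $m_z=M$),
so that $\E r=p$.
Put $H_b:=h_b(r)$ and
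\[
  a:=1+\min(H_1,1/2)-\min(H_2,1/2).
\]
By symmetry, $\E a=1$.

\begin{lemma}\label{lem:moment}
  There is a constant $c_0$, depending only on $k$ and $d$,
  such that $\E H_1^2\le c_0/M$ for all $M\ge2$, $P$, and $Q$.
\end{lemma}

\paragraph{The e-predictor.}
Let $\tilde F$ be the analogue of \eqref{eq:F} for the whole of batch 4:
\[
  \tilde F_y:=\sum_z\frac{M\hat\pi_z+1}{M+1}\cdot\frac{M\hat q_z(y)+1}{M+1}.
\]
Let $n_z$ be the number of treated units in stratum $z$ in the first $N-3M$ rounds.
If $1\le n_z\le M$ for all $z$,
put $E:=E_1^{\mathbf j}$ with $j_z:=\lceil\log^2(M/n_z)\rceil$.
Then $m_z\le n_z$, so $E$ uses only observed outcomes.
If some $n_z=0$, put $E:=1$.
With $\eta:=\min(1/2,\sqrt{c_0/M})$, define
\begin{equation}\label{eq:G}
  G^\circ:=
  \begin{cases}
    (1-\eta)E&\text{if }\max_zn_z\le M,\\
    aQ/\tilde F&\text{if }\min_zn_z\ge4M,\\
    0&\text{otherwise,}
  \end{cases}
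  \qquad
  G^{N,M}:=\frac{G^\circ+1/M}{1+(c_0+1)/M}.
\end{equation}
Lemma~\ref{lem:moment} and Theorem~\ref{thm:upper} are proved in Appendix~\ref{app:proofs}.

\section{Conclusion}

Under the strong interpretation, no e-predictor has the guarantee \eqref{eq:benchmark}.
For $n\to\infty$ and $n=o(N)$, Corollary~\ref{cor:main} gives the exact asymptotic replacement
when the IID rate $1/N$ is kept.
Several questions remain.

The e-predictor \eqref{eq:G} is designed to show that the lower bound is sharp.
Its constants are large, and it is uninformative in the third case of \eqref{eq:G}.
We have not determined the optimal trade-off when $n$ and $M$ have the same order.
Can one e-predictor have IID regret $O(1/N)$
and regret $O(\sqrt{\log(eN/n)/n})$ for all $n\le N$?
Can it do so without knowing $\gamma$?

We have also kept $|\mathbf Z|$ fixed.
With many strata, a strategy can stop the treatment in each of them separately,
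and one interim analysis may no longer be the worst case.

\appendix
\section{Connections with optional stopping and bandits}
\label{app:connections}

In this appendix $k=1$, so there is no confounding.

\subsection{Optional stopping}

Suppose that functions $G_m:\mathbf Y^m\to[0,\infty)^{\mathbf Y}$, $m\ge0$,
satisfy $\E\ip{p}{G_\tau}\le1$ for IID labels from any positive $p$
and any bounded stopping time $\tau$.
Then the regret of $G_m$ cannot tend to zero for every positive $p$.
Indeed, apply $G_m$ to the treated outcomes, where $m$ is their number.
Given all other randomness, this number is a stopping time for those outcomes,
so we obtain a strongly valid e-predictor for each $N$.
Suppose that the regret of $G_m$ tends to zero for every positive $p$.
Mixing with the constant e-predictor, with weight $1/N$,
gives strongly valid e-predictors whose IID regret tends to zero:
the regret given $m$ is now at most $D(Q\|p)+\log N$,
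and $m$ is below half its mean with exponentially small probability.
Corollary~\ref{cor:fixed} then gives $G_m\le1$ for all $m\ge1$.
This is a contradiction at any $p\ne Q$.

\subsection{A single important label}

Let $Q$ be concentrated on $y$, and write $w:=P(X=x)$.
Then $V=(1-p_y)/(wp_y)$.

To see that the constant in Theorem~\ref{thm:threshold} is sharp,
fix $\epsilon\in(0,1)$ and put $m:=\lfloor(1-\epsilon)wn\rfloor$.
Let $B$ count the label $y$ among the first $m$ treated outcomes,
with missing outcomes counted as $y$.
Set $G_y:=(m+1)/(B+1)$, and set the other components to 0.
This e-predictor is strongly valid by \eqref{eq:binomial}.
Near $P$, missing outcomes are exponentially unlikely under both $\sigma_n$ and $\sigma_N$.
A second-order expansion of the logarithm shows that both regrets
are asymptotic to $(1-p_y)/(2mp_y)$, uniformly near $P$.
At $P$ this is asymptotic to $V/(2(1-\epsilon)n)$.

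In the same case, the optimal regret in Corollary~\ref{cor:main}
is asymptotic to $\log(\bar p/p_y)$, where
\[
  \bar p:=\max\{v:\ nw\,\mathrm{kl}(p_y,v)\le\log(N/n)\}
\]
and $\mathrm{kl}$ is the Bernoulli divergence.
So the add-one estimate \eqref{eq:F} has to give way to an upper confidence bound
with the exploration term $\log(N/n)$ of Lai's bandit rule \cite{Lai}.

\section{Proofs}
\label{app:proofs}

\subsection{The function $\rho$}

For small $t\ge0$, let $P_t$ be the variant of $P$ with
\[
  q_z^t(y):=q_z(y)\Bigl(1+t\frac{\pi_z}{w_z}\bigl(f_y-\ip{q_z}{f}\bigr)\Bigr).
\]
Its interventional distribution is $p_t=p+t\dot p$, where $\ip{\dot p}{f}=V$.
Direct computation gives
\begin{equation}\label{eq:path}
  \begin{gathered}
    \chi^2(P_t\|P)=t^2V,\qquad
    D(P\|P_t)=t^2V/2+O(t^3),\\
    \ip{Q}{\log(p_t/p)}=tV+O(t^2).
  \end{gathered}
\end{equation}
Write $\rho_\theta$ for \eqref{eq:rho} with parameters $\theta=(\pi,w,q)$,
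allowing arbitrary positive weights $w_z$.

\begin{lemma}\label{lem:rho}
  Let $\theta$ come from $P\in\mathcal P$ with $p\ne Q$.
  \begin{enumerate}
  \item[(i)]
    The function $\rho_\theta$ is nondecreasing, concave, and continuous on $(0,\infty]$,
    with $\rho_\theta(\infty)=D(Q\|p)$.
    For $u\in(0,\infty]$, it is the supremum of $\ip{Q}{\log(p'/p)}$
    over the variants with $D(P\|P')<u$.
  \item[(ii)]
    $\rho_\theta(u)\sim\sqrt{2Vu}$ as $u\to0$.
  \item[(iii)]
    If $\theta_i\to\theta$, and $u_i,u'_i\in(0,\infty)$ satisfy $u'_i/u_i\to1$,
    then $\rho_{\theta_i}(u'_i)\le(1+o(1))\rho_\theta(u_i)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  In \eqref{eq:rho} the objective is concave and the constraint is convex.
  This gives concavity, and hence continuity on $(0,\infty)$.
  For $u=\infty$ the maximum is attained at $q'_z=Q$.
  Replacing a maximizer $q'$ by $(1-\epsilon)q'+\epsilon q$
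  proves the last claim of (i) and continuity at $\infty$.

  The lower bound in (ii) follows from \eqref{eq:path}.
  For the upper bound, $\log v\le v-1$ and the Cauchy--Schwarz inequality give
  \[
    \ip{Q}{\log(p'/p)}
    \le\sum_z\pi_z\ip{q'_z-q_z}{f-\ip{q_z}{f}}
    \le\Bigl(V\sum_zw_z\chi^2(q'_z\|q_z)\Bigr)^{1/2}.
  \]
  As $u\to0$, all feasible $q'$ tend to $q$ by Pinsker's inequality,
  so $\chi^2(q'_z\|q_z)=(2+o(1))D(q_z\|q'_z)$.
  This proves (ii), with an upper bound that is uniform near $\theta$.

  For (iii), pass to a subsequence with $u_i\to u_0\in[0,\infty]$.
  If $u_0=0$, use this uniformity and the continuity of $V$.
  If $u_0>0$, pass to a further subsequence along which the maximizers converge.
  Their limit is feasible for $(\theta,u_0)$ by lower semicontinuity of $D$,
  and the objective is upper semicontinuous.
  Hence $\limsup_i\rho_{\theta_i}(u'_i)\le\rho_\theta(u_0)=\lim_i\rho_\theta(u_i)$,
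  and this limit is positive.
\end{proof}

By (i) and (ii), $\rho(u)$ is at least a positive multiple of $\min(\sqrt u,1)$.
Therefore
\begin{equation}\label{eq:negligible}
  n^{-1/2}=o\Bigl(\rho\Bigl(\frac{\log(M/n)}n\Bigr)\Bigr)
  \quad\text{when }n\to\infty\text{ and }M/n\to\infty.
\end{equation}

\subsection{The lower bounds}

In this subsection a prime marks quantities computed for a variant $P'$,
and $\Lambda:=(P')^n(\omega)/P^n(\omega)$.
Recall that $g'=g$.
Theorem~\ref{thm:threshold} combines Lemma~\ref{lem:look}
with the argument of Chapman and Robbins \cite{CR}.
Theorem~\ref{thm:lower} combines it with a change of measure
in the manner of Lai and Robbins \cite{LR};
compare also the constrained risk inequality of Brown and Low \cite{BL}.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
  Suppose that $V>0$ and that $n\sup_{\mathcal U}R_N\le\beta<\infty$ along a subsequence.
  We show that $\beta\ge V/2$.
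  Fix $s>0$ and take $P':=P_{s/\sqrt n}$, which is eventually in $\mathcal U$.
  By \eqref{eq:path}, $\Var\Lambda\le e^{s^2V}-1$.
  In particular, convergence in probability under $P$ implies the same under $P'$.

  Take $C$ from Lemma~\ref{lem:look}, put $\xi:=\sqrt n(C-1)$,
  and let $[\cdot]_K$ denote clipping to $[-K,K]$.
  Since $\phi(v)\ge(v-1)^2/(2+2|v-1|)$,
  we have $\E\bigl(\xi^2/(1+|\xi|/\sqrt n)\bigr)\le2\beta$.
  Hence, for fixed $K>0$,
  \begin{equation}\label{eq:clip}
    \E\bigl|\xi-[\xi]_K\bigr|\le2\beta/K+o(1),
    \qquad
    \E[\xi]_K^2\le2\beta+o(1).
  \end{equation}
  By \eqref{eq:jensen}, $e^{-R_n}\le\E A\le\E C\le1$, where $R_n=R_n(G^N,P)$.
  As $R_n=o(n^{-1/2})$,
  \begin{equation}\label{eq:mean}
    \E\xi\to0,\qquad\sqrt n\,\E(C-A)\to0.
  \end{equation}
  The primed versions of \eqref{eq:clip} and \eqref{eq:mean} hold for the same reasons.
  Moreover, $g\to f$ in probability, because
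  \[
    \sum_{y:Q_y>0}Q_y\E\phi(g_y/f_y)+\sum_{y:Q_y=0}p_y\E g_y
    =\E A-1+D(Q\|p)-\E\ip{Q}{\log g}\le R_n.
  \]
  Since $A'=A+s\ip{\dot p}{g}/\sqrt n$, it follows that
  \[
    \xi'-\xi-sV=\sqrt n(C'-A')-\sqrt n(C-A)+s\ip{\dot p}{g-f}
  \]
  tends to zero in probability under $P'$.

  Let $K>sV$ and $\zeta:=[\xi+sV]_K$.
  Then $\E'\zeta=\E'[\xi']_K+o(1)\le2\beta/K+o(1)$.
  The variable $\zeta-sV$ is $\xi$ clipped to $[-K-sV,K-sV]$.
  So \eqref{eq:clip} and \eqref{eq:mean} give
  $\E\zeta\ge sV-2\beta/(K-sV)-o(1)$ and $\Var\zeta\le2\beta+o(1)$.
  Apply the Cauchy--Schwarz inequality to $\E\zeta-\E'\zeta=-\Cov(\Lambda,\zeta)$,
  and let $N\to\infty$ and then $K\to\infty$.
  We obtain $sV\le\bigl(2\beta(e^{s^2V}-1)\bigr)^{1/2}$.
  Letting $s\to0$ gives $V\le2\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  Let $G$ be strongly valid, $P'$ a variant of $P$, $\lambda>0$,
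  and $\kappa:=\log\max_y(p'_y/p_y)\ge0$.
  We first show that
  \begin{multline}\label{eq:finite}
    R_n(G,P)\ge\ip{Q}{\log(p'/p)}-\sqrt{2\lambda R_N(G,P')}\\
    -\sqrt{2R_N(G,P)}-\kappa\,\P(\Lambda<1/\lambda).
  \end{multline}
  By Jensen's inequality and \eqref{eq:jensen} for $p'$,
  \[
    \E_{P,\sigma_n}\ip{Q}{\log G}\le\E\ip{Q}{\log g}\le D(Q\|p')+\E\log^+A'.
  \]
  Thus $R_n(G,P)\ge\ip{Q}{\log(p'/p)}-\E\log^+A'$.
  By \eqref{eq:look} for $P'$,
  \[
    \E\bigl(1_{\{\Lambda\ge1/\lambda\}}\log^+A'\bigr)
    \le\bigl(\lambda\,\E'(\log^+A')^2\bigr)^{1/2}
    \le\sqrt{2\lambda R_N(G,P')}.
  \]
  On the complementary event use $\log^+A'\le\log^+A+\kappa$
  and \eqref{eq:look} for $P$.
  This proves \eqref{eq:finite}.

  Take $\lambda:=M/n$ and $u:=(\log\lambda)/n$.
  While $P'$ stays in a compact set of variants,
  both square roots in \eqref{eq:finite} are $O(n^{-1/2})$,
  which is $o(\rho(u))$ by \eqref{eq:negligible}.
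  It suffices to consider subsequences with $u\to u_0\in[0,\infty]$.

  If $u_0>0$, fix a variant with $D(P\|P')<u_0$.
  The law of large numbers gives $\P(-\log\Lambda>nu)\to0$.
  So $\liminf R_n(G^N,P)\ge\ip{Q}{\log(p'/p)}$,
  and Lemma~\ref{lem:rho}(i) completes this case.

  If $u_0=0$, fix $\epsilon\in(0,1)$
  and take $P':=P_t$ with $t:=(1-\epsilon)\sqrt{2u/V}$.
  Then $-\log\Lambda$ has mean $((1-\epsilon)^2+o(1))\log\lambda$ by \eqref{eq:path},
  and variance $O(nt^2)=O(\log\lambda)$.
  Chebyshev's inequality gives $\P(\Lambda<1/\lambda)\to0$.
  As $\kappa=O(t)$, \eqref{eq:finite} and \eqref{eq:path} yield
  $R_n(G^N,P)\ge(1-\epsilon-o(1))\sqrt{2Vu}$.
  Now use Lemma~\ref{lem:rho}(ii) and let $\epsilon\to0$.
\end{proof}

\subsection{The upper bound}

We use the following result of Agrawal \cite[Theorem~I.3]{Agr}.
If $\hat q$ is the empirical distribution of $m$ IID draws
from a distribution $q$ on $d$ points, then
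\begin{equation}\label{eq:agrawal}
  \E\exp\bigl(tmD(\hat q\|q)\bigr)\le(1-t)^{-(d-1)},
  \qquad0\le t<1.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
  Fix $\mathbf j$.
  Since $\ell\le\log M+1$, we have $Me^{-\ell}\le m\le4Me^{-\ell}$.
  For batch 1 put
  \[
    \bar E:=\min(Q/p^*,L),\qquad
    \tilde p:=\sum_z\hat\pi_zq_z,\qquad
    T:=\sum_zm_zD(\hat q_z\|q_z).
  \]
  If $T\le L$, then $\tilde p\in\mathcal C$,
  and $\ip{\tilde p}{\bar E}\le1$ by \eqref{eq:ripr}.
  In any case $\ip{\hat p}{\bar E}\le1$, so Pinsker's inequality gives
  $\ip{\tilde p}{\bar E}-1\le\ip{\tilde p-\hat p}{\bar E}\le L\sqrt{T/(2m)}$.
  With $\Delta:=\|r-\tilde p\|_1$, we obtain
  \[
    \bigl(\ip{r}{E_1^{\mathbf j}}-1\bigr)^+
    \le\bigl(\ip{r}{\bar E}-1-m^{-1/2}\bigr)^+
    \le L\sqrt{\frac T{2m}}\,1_{\{T>L\}}+\bigl(L\Delta-m^{-1/2}\bigr)^+.
  \]
  The last term is at most $\sqrt m\,L^2\Delta^2$.
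  So the square of the left-hand side is at most
  \begin{equation}\label{eq:square}
    \frac{L^2}m\,T1_{\{T>L\}}+2mL^4\Delta^4.
  \end{equation}

  Put $t:=1-1/L\ge1/L$.
  For $T>L$ we have $T\le Le^{t(T-L)}$.
  By \eqref{eq:agrawal} and independence across strata,
  $\E(T1_{\{T>L\}})\le L^{k(d-1)+1}e^{1-L}$.
  Next, $\Delta$ is at most the sum of $\|\hat\pi-\pi\|_1$ for batches 1 and 3
  and of $\sum_z\|\hat q_z-q_z\|_1$ for batch 3.
  This is a sum of $k(d+2)$ absolute deviations of binomial frequencies in $M$ trials,
  each with fourth moment at most $M^{-2}$.
  Hence $\E\Delta^4\le k^4(d+2)^4/M^2$.

  Summing the expectation of \eqref{eq:square} over $\mathbf j$ proves the lemma with
  \[
    c_0:=\sum_{\mathbf j\in\{0,1,\dots\}^{\mathbf Z}}
    \Bigl(L^{kd+2}e^{-\sqrt\ell}+8k^4(d+2)^4L^4e^{-\ell}\Bigr).
  \]
  The series converges because at most $(J+1)^k$ indices have $\max_zj_z=J$,
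  and for them $\sqrt\ell=J^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  The vector $W:=aQ/\tilde F$ is a function of the four batches,
  so it is defined whether or not they are observed.

  \emph{Validity.}
  Fix $P$ and a strategy.
  As in the proof of \cite[Lemma~1]{VW},
  $p_y/\tilde F_y$ is a weighted harmonic mean, with weights $\pi_zq_z(y)/p_y$,
  of the variables
  \[
    \frac{(M+1)\pi_z}{M\hat\pi_z+1}\cdot\frac{(M+1)q_z(y)}{M\hat q_z(y)+1}.
  \]
  Each of them has mean at most 1 by \eqref{eq:binomial} and independence.
  Bounding the harmonic mean by the arithmetic mean gives $\E\ip{p}{Q/\tilde F}\le1$.

  Let $S:=\{\max_zn_z\le M\}$, and let $\mathcal G$ be generated by $S$ and batch 1.
  To determine whether $S$ occurs, run the study to the end of round $N-3M$,
  stopping earlier if the strategy decides to treat an $(M+1)$th unit in some stratum.
  This reads no entry of batches 2--4,
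  so these batches are independent of $\mathcal G$.
  By the definition of $h_1$,
  \[
    \ip{p}{G^\circ}\le\bigl(1-\eta+h_1(p)\bigr)1_S+\ip{p}{W}1_{S^c}.
  \]
  Since $a$ does not involve batch 4,
  $\E(\ip{p}{W}\mid\mathcal G)\le\E(a\mid\mathcal G)$.
  Since $h_1$ is convex and $\E r=p$, we have $\E(H_1\mid\mathcal G)\ge h_1(p)$.
  Also $\min(H_1,1/2)\ge H_1-H_1^2/2$,
  and $\E(\min(H_2,1/2)\mid\mathcal G)\le\eta$ by Lemma~\ref{lem:moment}.
  Therefore
  \[
    1-\eta+h_1(p)\le\E(a\mid\mathcal G)+\tfrac12\E(H_1^2\mid\mathcal G).
  \]
  Combining these bounds gives
  $\E\ip{p}{G^\circ}\le\E a+\frac12\E H_1^2\le1+c_0/M$.
  So $G^{N,M}$ satisfies \eqref{eq:valid}.

  \emph{Part (a).}
  Under $\sigma_n$, each $n_z$ is binomial with mean at least $(n-3M)w_z\ge5M$.
  By Chernoff's bound, $\P(\min_zn_z<4M)\le ke^{-M/10}$.
  Since $\tilde F_y\ge1/(M+1)$, we have $W_y\le3M$, and so
  \[
    \ip{Q}{\log(G^\circ+1/M)}\ge\ip{Q}{\log W}-1_{\{\min_zn_z<4M\}}\log(3M^2).
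  \]
  As $a\ge1/2$, we have $\log a\ge(a-1)-(a-1)^2$, and hence $\E\log a\ge-2c_0/M$.
  Finally, $\E\tilde F_y\le\sum_z(\pi_z+1/M)(q_z(y)+1/M)\le p_y+3k/M$.
  Therefore
  \[
    R_n(G^{N,M},P)
    \le\frac{3c_0+1}M+ke^{-M/10}\log(3M^2)+\frac{3k}M\sum_y\frac{Q_y}{p_y}.
  \]
  This proves (a), because $\sum_yQ_y/p_y\ge1$.

  \emph{Part (b).}
  Eventually $n\le M\le N-3M$.
  Then $S$ always occurs under $\sigma_n$, and
  \begin{equation}\label{eq:reduce}
    R_n(G^{N,M},P)\le D(Q\|p)-\E\ip{Q}{\log E}+O(M^{-1/2}).
  \end{equation}
  The counts $n_z\sim\mathrm{Bin}(n,w_z)$ are independent of the array $(U_{z,i})$.
  Uniformly over counts with $\max_z|n_z/n-w_z|\le n^{-1/4}$,
  the chosen index satisfies $\sqrt{j_z}=\log(M/n_z)+o(1)$, and so
  \[
    m_z/n\to w_z,\qquad L/\log(M/n)\to1.
  \]
  Let $\Omega$ be the event that the counts are of this kind
  and that $\|\hat\pi-\pi\|_1$ and all $\|\hat q_z-q_z\|_1$,
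  for batch 1 and the chosen index, are at most $n^{-1/4}$.
  Given the counts, $\hat q_z$ is an empirical distribution of $m_z$ IID draws.
  Second-moment bounds therefore give
  \[
    \P(\Omega^c)=O(n^{-1/2}),\qquad
    \E\bigl(1_\Omega\|\hat p-p\|_1\bigr)=O(n^{-1/2}).
  \]

  We always have $E\ge Q/2$,
  so $\Omega^c$ contributes at most $O(n^{-1/2})$ to \eqref{eq:reduce}.
  On $\Omega$, \eqref{eq:ripr} gives $Q_y/p^*_y\le1/\hat p_y$,
  which is eventually less than $L$.
  The truncation at $L$ is then inactive, and
  \[
    D(Q\|p)-\ip{Q}{\log E}
    =\log(1+m^{-1/2})+\ip{Q}{\log(\hat p/p)}+\rho_{\hat\theta}(L/n),
  \]
  where $\hat\theta:=(\hat\pi,(m_z/n)_z,\hat q)$.
  The first two terms contribute $O(n^{-1/2})$ in expectation.
  By Lemma~\ref{lem:rho}(iii), the third is at most
  $(1+o(1))\rho(\log(M/n)/n)$, uniformly on $\Omega$.
  Now (b) follows from \eqref{eq:negligible}.
\end{proof}

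\end{document}
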